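# Every Concept Is the Union of Two Easily Learned Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmbold, Sloan and Warmuth showed that nested differences of intersection-closed concepts can be learned efficiently. We determine which other Boolean compositions have this property. Our main result is that every concept class that can be evaluated in polynomial time consists of unions of two concepts from an intersection-closed class that can be learned in polynomial time. The result is unconditional, and the two concepts can even be learned from statistical queries under every distribution. It follows that polynomial learnability is not closed under union, intersection or symmetric difference unless every evaluable class is learnable. Statistical query learnability is not closed under these operations, with no assumption. We also prove a dichotomy: every Boolean composition of intersection-closed concepts either is a nested difference, up to complementation, or is as hard to learn as any evaluable class.

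**Keywords.** pac learning, closure properties, intersection-closed, nested difference, statistical queries, list decoding.

## 1. Introduction

Suppose that two concept classes can each be learned efficiently from examples. Can the union of a concept from the first class and a concept from the second be learned efficiently? More generally, which ways of combining concepts come with a way of combining their learning algorithms?

These questions go back to the first years of Valiant's model (Valiant, 1984). Kearns, Li, Pitt and Valiant (1987) showed that unions are learnable when one of the two classes can be learned from negative examples alone, with a dual result for intersections. Helmbold, Sloan and Warmuth (1990) studied intersection-closed classes. Such a class is learned by the *Closure* algorithm, which predicts with the least concept containing the positive examples (Natarajan, 1987). Their master algorithms turn any efficient Closure algorithm into an efficient learner for the nested differences $c_1-(c_2-(\cdots-c_p))$. Their methods do not cover $c_1\cup c_2$.

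The familiar examples do not decide the matter. Unions of two monomials are hard to learn if the hypothesis must have the same form, but they are easy to learn as 2-CNF formulas (Pitt and Valiant, 1988). Unions of two subspaces of a vector space can be learned through quadratic equations. For two halfspaces the problem is open. The known algorithms are far from polynomial (Alman, Patel & Servedio, 2026), while the superpolynomial hardness results need a growing number of halfspaces (Tiegel, 2024). We know of no earlier counterexample to closure under union when the distribution is arbitrary and the form of the hypothesis is unrestricted.

We show that a single union already contains the full difficulty of learning. Let $B$ be *any* class whose concepts have $m$-bit descriptions and can be evaluated in polynomial time on $n$-bit instances. It may consist of DNF formulas, of circuits, or of pseudorandom functions. We construct an intersection-closed class $C$ on the same domain with two properties:

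- The Closure algorithm for $C$ runs in polynomial time and makes $O(nm)$ mistakes.
- Every concept of $B$ is the union of two disjoint concepts of $C$.

A second construction, with a larger polynomial mistake bound, also makes $C$ learnable from statistical queries, and hence in the presence of classification noise. Both constructions use a public random string of polynomial length. One string works for all targets and all distributions, and it can be moved into the instances.

The idea is to color the positive instances of each concept with two colors, so that any large set of one color betrays the description of the concept. Taking the union erases the colors. Concepts whose examples leak secret information have been used before to separate learning models (Blum, 1994), and for a fixed distribution such a coloring is easy to find: let each instance point to a bit of the description, and color it with that bit. But another distribution may use only the instances that point to the first bit. The difficulty is that each instance carries just one bit, and an adversary picks the instances from exponentially many.

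What we need is a binary code of exponential length that can be list decoded in polynomial time from *any* set of positions of some polynomial size. Codes for list decoding from erasures are studied in (Guruswami, 2003) and (Ben-Aroya, Doron & Ta-Shma, 2020), and they are closely related to bipartite Ramsey graphs. Our first code takes inner products with a set that meets each low-dimensional subspace in few points. This device comes from Pudlák and Rödl (2004), and its use for shortening lists comes from Guruswami and Wang (2013).

Finally, we classify all Boolean compositions of intersection-closed concepts. Up to complementation, each one either is a nested difference or can simulate the union above. Thus, if any evaluable class is hard to learn, Helmbold et al. found all the Boolean compositions that admit efficient master algorithms.

## 2. The splitting construction

The domain is $X=\{0,1\}^n$, and "polynomial" means polynomial in $n$ and $m$. A class $B=\{b_k:k\in\{0,1\}^m\}$, defined for all $n,m\ge1$, is *evaluable* if one polynomial time algorithm decides whether $x\in b_k$. We call $k$ the *key* of $b_k$.

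If $S$ is a subset of some concept of $C$, then $\mathrm{CLOS}(S)$ denotes the intersection of all concepts of $C$ that contain $S$. Our domains are finite, and we call $C$ *intersection closed* if it contains the intersection of any two of its concepts.

DEFINITION. A *$(T,L)$-splitter* is a function $R:X\times\{0,1\}^m\to\{0,1\}$ together with a procedure DECODE. Given a bit $\sigma$ and any set $S$ of $T$ instances, $\mathrm{DECODE}(S,\sigma)$ returns at most $L$ keys. These include every $k$ for which $R(x,k)=\sigma$ for all $x\in S$. The splitter is *efficient* if $T$ and $L$ are polynomial and both $R$ and DECODE can be computed in polynomial time.

DEFINITION. The two *halves* of $b_k$ are
$$b_k^\sigma=\{x\in b_k:R(x,k)=\sigma\},\qquad \sigma\in\{0,1\}.$$
The class $\mathrm{SPLIT}(B,R)$ consists of all sets of fewer than $T$ instances and all intersections of families of halves. The intersection of the empty family is $X$.

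Figure 1 shows how to compute closures in this class.

```
Algorithm Split Closure
Inputs: A set S of positive instances, and an instance x.
If |S| < T then
    answer whether x is in S;
else
    S' := any T elements of S;
    H := the halves b_k^σ with σ in {0,1}, k in DECODE(S', σ),
         and S contained in b_k^σ;
    answer whether x lies in every member of H;
```

*Figure 1.* Deciding membership in $\mathrm{CLOS}(S)$.

We use two splitters. Each is built from a random function $u:X\to\{0,1\}^D$ whose values at any $T$ distinct instances are independent and uniform. Such a function has a description of polynomial length, called the *seed*: evaluate a random polynomial of degree less than $T$ over $\mathrm{GF}(2^{n+D})$ and keep $D$ bits. The fields we need can be constructed in deterministic polynomial time (Shoup, 1990).

*Description of the Linear splitter.* Identify the keys with the field $F=\mathrm{GF}(2^m)$. Let
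$$r=2n,\qquad D=m(r+1),\qquad T=2D+1.$$
Put $v(k)=(1,k,k^2,\ldots,k^r)\in F^{r+1}$, and view $F^{r+1}$ as the vector space $\mathrm{GF}(2)^D$. Then $R(x,k)$ is the inner product $\langle u(x),v(k)\rangle$ modulo 2.

The second splitter uses the following result of Sudan, Trevisan and Vadhan (2001).

FACT 1. For all $m$ and $\rho>0$ there is a code $E:\{0,1\}^m\to\{-1,1\}^D$ and an algorithm that, given $w\in\{-1,1\}^D$, lists all $k$ with $\langle w,E(k)\rangle\ge\rho D$. The length $D$, the encoding time and the decoding time are polynomial in $m$ and $1/\rho$.

*Description of the Majority splitter.* Let
$$K=50(n+m),\qquad \eta=\frac1{8K^2},\qquad \rho=\frac{\eta^2}{4}.$$
Take $E$ and $D$ from Fact 1 and let $T=D^2$. Regard $u(x)$ as a real vector in $\{-1,1\}^D$, and put
$$g(x,k)=\frac{\langle u(x),E(k)\rangle}{\sqrt D}.$$
Then $R(x,k)=1$ if $g(x,k)\ge0$, and $R(x,k)=0$ otherwise.

Neither splitter depends on $B$. Their decoders are given in Section 4.

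## 3. Performance criteria

We use three standard criteria. None of them restricts the distribution of the instances.

### 3.1. *Worst case mistake bounds*

An on-line algorithm predicts the label of each instance before seeing it. Its mistake bound is the largest number of wrong predictions over all targets and all sequences of instances (Littlestone, 1988). We write $\mathbf M_{\mathrm{CLOS}}(C)$ for the bound of the Closure algorithm. It is at least the VC dimension of $C$.

DEFINITION. An intersection-closed class $C$ is *easy* if membership in $\mathrm{CLOS}(S)$ can be decided in time polynomial in $n$, $m$ and $|S|$, and $\mathbf M_{\mathrm{CLOS}}(C)$ is polynomial.

### 3.2. *PAC style bounds*

A class is *polynomially learnable* if some algorithm, given random examples from any distribution, finds a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$. The time to find the hypothesis and to evaluate it must be polynomial in $n$, $m$, $1/\epsilon$ and $1/\delta$. The hypothesis may have any form. A polynomial time algorithm with a polynomial mistake bound yields such a learner (Littlestone, 1989).

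### 3.3. *Statistical queries*

A statistical query names a polynomial time function of a labeled example, with values in $[-1,1]$, and a tolerance. The answer is the expectation of the function to within that tolerance. A class is *SQ learnable* if error $\epsilon$ can be reached under every distribution from such queries alone, with running time and inverse tolerance polynomial in $n$, $m$ and $1/\epsilon$. Such a class is polynomially learnable even when each label is flipped independently with a fixed probability below $1/2$ (Kearns, 1998).

In Theorems 1, 2 and 4 the algorithms are given the seed. In Corollaries 1 and 2 they are not.

## 4. The performance of the split classes

LEMMA 1. Let $B$ be evaluable and let $R$ be an efficient $(T,L)$-splitter. Then $C=\mathrm{SPLIT}(B,R)$ is easy, and $\mathbf M_{\mathrm{CLOS}}(C)\le T+2L$. The class $C$ contains $\emptyset$ and $X$, and each concept of $B$ is the union of two disjoint concepts of $C$.

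*Proof.* If one of two concepts has fewer than $T$ points, then so does their intersection. Otherwise both are intersections of halves, and so is their intersection. Thus $C$ is intersection closed. It contains $\emptyset$ and $X$ by definition, and $b_k$ is the disjoint union of $b_k^0$ and $b_k^1$.

If $|S|<T$, then $S$ is a concept and is its own closure. If $|S|\ge T$, then every concept containing $S$ is an intersection of halves, so $\mathrm{CLOS}(S)$ is the intersection of all the halves containing $S$. If $S\subseteq b_k^\sigma$, then $R(x,k)=\sigma$ on all of $S'$, and $k$ appears in $\mathrm{DECODE}(S',\sigma)$. Hence the set $H$ in Figure 1 consists of exactly the halves containing $S$. The algorithm is therefore correct and efficient, and $|H|\le2L$.

The Closure algorithm errs only on new positive instances. It makes at most $T$ mistakes until it has seen $T$ of them. Each later mistake removes a member of $H$. □

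LEMMA 2. With probability at least $1-2^{-n}$ over the seed, the Linear splitter is an efficient $(T,2n)$-splitter.

*Proof.* Call the seed *good* if, for every set $S$ of $T$ instances, the space
$$W_S=\{w\in\mathrm{GF}(2)^D:\langle u(x),w\rangle=0\text{ for all }x\in S\}$$
has dimension less than $r$. For a fixed $S$, any $r$ fixed linearly independent vectors all lie in $W_S$ with probability $2^{-rT}$. There are at most $2^{nT}$ sets $S$ and at most $2^{Dr}$ choices of the vectors. So the seed is bad with probability at most
$$2^{nT+Dr-rT}=2^{n(2D-T)}=2^{-n}.$$

Fix a good seed. Given $S$ and $\sigma$, the decoder solves the linear system
$$\langle u(x),w\rangle=\sigma\qquad(x\in S)$$
over $\mathrm{GF}(2)$. If there is no solution, it returns the empty list. Otherwise it takes one solution together with a basis of $W_S$. These are at most $r$ vectors, and every solution is a sum of some of them.

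Now regard these vectors as elements of $F^{r+1}$. Since there are at most $r$ of them, Gaussian elimination over $F$ finds a nonzero $(a_0,\ldots,a_r)\in F^{r+1}$ such that each of them satisfies
$$a_0w_0+a_1w_1+\cdots+a_rw_r=0.$$
This equation is preserved under sums, so every solution of the system satisfies it.

If $R(x,k)=\sigma$ for all $x\in S$, then $v(k)$ is a solution. Hence $k$ is a root of the nonzero polynomial $a_0+a_1z+\cdots+a_rz^r$. The decoder returns its roots in $F$. There are at most $r=2n$ of them, and in characteristic two they can be found in deterministic polynomial time (Berlekamp, 1970). □

Together the two lemmas give our main result.

THEOREM 1. For every evaluable class $B$ there is an easy class $C$, with $\mathbf M_{\mathrm{CLOS}}(C)=O(nm)$, such that every concept of $B$ is the union of two disjoint concepts of $C$. One may take $C=\mathrm{SPLIT}(B,R)$, where $R$ is the Linear splitter with any good seed.

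This Closure algorithm rests on Gaussian elimination, which is very sensitive to noise. One might suspect that this sensitivity is what makes the union hard. The Majority splitter shows that it is not, because it can be decoded from approximate first and second moments.

Let $\phi(x)$ be the vector with coordinates $u_i(x)$, for $1\le i\le D$, and $u_i(x)u_j(x)$, for $1\le i<j\le D$. Call a distribution on $X$ *spread* if no instance has probability greater than $1/T$.

LEMMA 3. With probability at least $1-2^{-n}$, the seed of the Majority splitter is *good*, meaning that:

1. $|g(x,k)|\le K$ for all $x$ and $k$.
2. $\|\mathbf E_P\,\phi(x)\|_2\le K$ for every spread distribution $P$.

*Proof.* By Hoeffding's inequality, Part 1 fails with probability at most $2^{n+m+1}e^{-K^2/2}\le2^{-n-1}$.

Every spread distribution is a convex combination of uniform distributions on sets of size $T$. So it suffices to prove Part 2 for those.

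Fix a set $S$ of $T$ instances and a unit vector $a$. The $T$ variables $Q_x=\langle a,\phi(x)\rangle$, for $x\in S$, are independent. Each is a polynomial of degree at most two in uniform signs, with $\mathbf E\,Q_x^2=1$. Bonami's inequality gives $(\mathbf E|Q_x|^j)^{1/j}\le j-1$ for $j\ge2$ (O'Donnell, 2014, Theorem 9.21). Thus $\mathbf E|Q_x|^j\le j^j\le e^jj!$ for all integers $j\ge1$, and
$$\mathbf E\exp\bigl(|Q_x|/(2e)\bigr)\le\sum_{j\ge0}2^{-j}=2.$$
By Markov's inequality,
$$\Pr\Big[\frac1T\sum_{x\in S}Q_x>\frac K2\Big]\le2^Te^{-TK/(4e)}.$$

The vector $\phi$ has at most $D^2=T$ coordinates, so the unit sphere has a $\frac12$-net of size at most $5^T$. Any vector of norm greater than $K$ has inner product greater than $K/2$ with some member of the net. Summing over the net and over $S$, Part 2 fails with probability at most
$$\bigl(10\cdot2^n e^{-K/(4e)}\bigr)^T\le2^{-n-1}.\qquad\square$$

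For a distribution $P$, let $Y_P$ be the $(D+1)\times D$ matrix whose first row is $\mathbf E_P\,u(x)$ and whose other rows are those of
$$\Delta_P=\mathbf E_P\,u(x)u(x)^\top-I.$$
We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.

LEMMA 4. Fix a good seed. There is a polynomial time algorithm that maps a matrix $\hat Y$ to a list of at most $L$ keys, where $L$ is polynomial, with the following property. Suppose that $P$ is spread and $\|\hat Y-Y_P\|_{\mathrm F}\le1/(4K)$. Then the list contains every key $k$ for which $R(\cdot,k)$ is constant on the support of $P$.

*Proof.* Let $k$ be such a key. Write $v=E(k)/\sqrt D$, which is a unit vector, and $g(x)=g(x,k)=\langle u(x),v\rangle$. On the support of $P$ the function $g$ does not change sign, and $|g|\le K$. Hence
$$\mathbf E_P\,g^2\le K\,|\mathbf E_P\,g|.$$
It follows that either $|\mathbf E_P\,g|\ge1/(2K)$, or $v^\top\Delta_Pv=\mathbf E_P\,g^2-1\le-1/2$. In both cases $\|Y_Pv\|_2\ge1/(2K)$.

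By Lemma 3, $\|Y_P\|_{\mathrm F}\le\sqrt2K$. Therefore
$$\|\hat Yv\|_2\ge\frac1{4K}\qquad\text{and}\qquad\|\hat Y\|_{\mathrm F}\le2K.$$
So some nonzero row $y$ of $\hat Y$ satisfies $|\langle y,v\rangle|\ge\eta\|y\|_2$.

Multiply $y$ by a nonzero scalar so that $\|y\|_2^2=D$ and $\langle y,E(k)\rangle\ge\eta D$. Let $A=2/\eta$, and let $\bar y$ be $y$ with each coordinate clipped to $[-A,A]$. Clipping changes coordinate $i$ by at most $y_i^2/A$, so
$$\langle\bar y,E(k)\rangle\ge\eta D-D/A=\eta D/2.$$
For a threshold $\theta$, let $w^\theta_i=1$ if $y_i>\theta$ and $w^\theta_i=-1$ otherwise. If $\theta$ is uniform in $[-A,A]$, then $w^\theta$ has expectation $\bar y/A$. So for some $\theta$,
$$\langle w^\theta,E(k)\rangle\ge\eta^2D/4=\rho D.$$

Each row of $\hat Y$ and of $-\hat Y$ gives at most $D+1$ different thresholded words. The algorithm applies the decoder of Fact 1 to all of these words and merges the lists. □

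THEOREM 2. For every evaluable class $B$ there is a class $C$ that is both easy and SQ learnable, such that every concept of $B$ is the union of two disjoint concepts of $C$. One may take $C=\mathrm{SPLIT}(B,R)$, where $R$ is the Majority splitter with any good seed.

*Proof.* Applying Lemma 4 to the uniform distribution on $S$ shows that $R$ is an efficient $(T,L)$-splitter. By Lemma 1, it remains only to give the statistical query algorithm. Let $c\in C$ be the target, let $\mu$ be the distribution, and put $\tau=\epsilon/(4T)$.

*Step 1: Find the heavy positive instances.* Grow a set of prefixes one bit at a time. For each extension of a retained prefix, estimate with tolerance $\tau/4$ the probability that an example is positive and begins with that extension. Retain it if the answer is at least $3\tau/4$. A retained prefix has true probability at least $\tau/2$, so at most $2/\tau$ prefixes of each length are retained. After $n$ rounds we have a set $G\subseteq c$ that contains every positive instance of probability at least $\tau$.

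*Step 2: Decode the rest.* Estimate $\mu(c-G)$ with tolerance $\epsilon/4$. If the answer is at most $\epsilon/2$, output $G$, whose error is less than $\epsilon$.

Otherwise $\mu(c-G)\ge\epsilon/4$, and the conditional distribution $P$ on $c-G$ is spread. In particular $|c|\ge T$, so $c$ is the intersection of the halves that contain it. Each entry of $Y_P$ is a ratio of two expectations that can be queried, with denominator $\mu(c-G)$. Thus queries of inverse polynomial tolerance give a matrix $\hat Y$ as required by Lemma 4. The resulting list includes the key of every half that contains $c$.

*Step 3: Intersect.* For each of the at most $2L$ halves $h$ whose key is listed, estimate $\mu(c-h)$ with tolerance $\epsilon/(4L)$. Keep $h$ if the answer is at most $\epsilon/(4L)$. Output the intersection of the halves that are kept.

Every half containing $c$ is kept, so the output is a subset of $c$. Each kept half misses a part of $c$ of probability at most $\epsilon/(2L)$. Hence the error is at most $\epsilon$. □

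We now remove the need to hand the seed to the learner. Write $C_s$ for the class of Theorem 2 with seed $s$. On instances of the form $(s,x)$, define
$$C^*=\bigl\{\{s\}\times c:\ s\text{ is good and }c\in C_s\bigr\}.$$
This class is intersection closed. Its Closure algorithm reads $s$ from the first positive example. A statistical query algorithm either finds that the empty hypothesis is accurate enough, or reads $s$ bit by bit from the positive examples. Neither algorithm needs to recognize good seeds. So $C^*$ is easy and SQ learnable with no side information.

Let $C^{**}$ consist of the concepts of $C^*$ and their complements. It is SQ learnable as well: run the learner on both the given labels and the flipped labels, with a time limit, and keep the better hypothesis.

COROLLARY 1. SQ learnability is not closed under union, intersection or symmetric difference. There is an SQ learnable class on instances of length polynomial in $n$ for which each of these operations, applied to two concepts, gives a class that needs $2^{\Omega(n)}$ queries of tolerance $2^{-n/3}$.

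*Proof.* Let $B$ be the parities on $n$ bits, and take $C^{**}$. Fix a good seed $s$ and the uniform distribution on $\{s\}\times X$. Each parity is both the union and the symmetric difference of its halves. Its complement is the intersection of their complements. Parities under the uniform distribution need the stated number of queries (Blum et al., 1994). □

For $f:\{0,1\}^q\to\{0,1\}$, let $f\circ C$ be the class of all concepts $x\mapsto f(c_1(x),\ldots,c_q(x))$ with $c_1,\ldots,c_q\in C$.

COROLLARY 2. Let $f$ be any fixed Boolean function that depends on at least two arguments. The following are equivalent:

1. $f\circ C$ is polynomially learnable for every polynomially learnable class $C$ whose concepts have polynomial size circuits.
2. Every evaluable class is polynomially learnable.

In particular, if one-way functions exist, then polynomial learnability is closed under no such $f$.

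*Proof.* Statement 2 implies Statement 1 because circuits form an evaluable class.

For the converse, call a coordinate *sensitive* at $z$ if flipping it changes $f(z)$. We claim that some point has two sensitive coordinates. Suppose not, and let $i$ be sensitive at $z$. Then $i$ is the only sensitive coordinate at both ends of that edge of the cube, so it stays sensitive when any other coordinate is flipped. Repeating this shows that $i$ is the only sensitive coordinate everywhere. Then $f$ depends on $i$ alone, a contradiction.

Fix all but two sensitive coordinates at such a point $z$. Let $h_0$ and $h_1$ be disjoint, and supply $z_i\oplus h_0(x)$ and $z_j\oplus h_1(x)$ as the two remaining arguments. The result is $h_0\cup h_1$ if $f(z)=0$, and its complement if $f(z)=1$.

Thus, for any evaluable $B$ and any good $s$, the restriction of $f\circ C^{**}$ to $\{s\}\times X$ contains $B$ or the class of its complements. To learn $B$, choose $s$ at random, attach it to each example, flip the labels if $f(z)=1$, and run the learner for $f\circ C^{**}$ with a time limit. The seed is good with probability at least $1/2$. Repeating with fresh seeds and testing the hypotheses gives any desired confidence.

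Finally, one-way functions give pseudorandom functions (Goldreich, Goldwasser & Micali, 1986; Håstad, Impagliazzo, Levin & Luby, 1999). These form an evaluable class that is not polynomially learnable. □

## 5. Other compositions of intersection-closed classes

Corollary 2 uses complements of intersection-closed concepts. When only intersection-closed concepts may be combined, the nested differences escape it. In this section we show that nothing else does. We first prove, with no assumption, that nested differences are far less expressive than unions of two concepts.

### 5.1. *Lower bounds for* $\mathrm{DIFF}(C)$

Following Helmbold et al. (1990), let $\mathrm{DIFF}^{\le p}(C)$ be the class of nested differences of at most $p$ concepts of $C$. Our argument removes one level at a time, as in lower bounds for decision lists of combinatorial rectangles (Papakonstantinou, Scheder & Song, 2014). Here, however, the levels need not be rectangles.

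The *label* of a pair $(x,b)$ is the bit saying whether $x\in b$.

DEFINITION. A *crown* of size $M$ is a sequence of pairs $(x_1,b_1),\ldots,(x_M,b_M)$ that all have the same label, such that every pair $(x_i,b_j)$ with $i\ne j$ has the other label.

THEOREM 3. Let $B$ be a class on a finite domain $X$, and let a finite group act on $X$ and on $B$ so as to preserve labels. Suppose that all but a $1/M$ fraction of $X\times B$ lies in orbits that contain a crown of size $M$. If $B\subseteq\mathrm{DIFF}^{\le p}(C)$, where $C$ is intersection closed and has VC dimension $d$, then
$$(p+1)^2(d+2)^3\ge M.$$

*Proof.* Write each $b$ as the nested difference of $c_1(b),\ldots,c_{p+1}(b)$, padding with empty sets so that $c_{p+1}(b)=\emptyset$. The *level* of $(x,b)$ is the least $l$ with $x\notin c_l(b)$. The level determines the label.

Suppose that all pairs in $X_l\times B_l$ have level at least $l$, starting from $X_1=X$ and $B_1=B$. Let $Z$ be the set of pairs in $X_l\times B_l$ whose level is exactly $l$.

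We claim that for any $d+2$ pairs $(x_i,b_i)\in Z$, some cross pair $(x_i,b_j)$ with $i\ne j$ is in $Z$. Otherwise $x_i\in c_l(b_j)$ exactly when $i\ne j$. The sets $c_l(b_j)$ are then nonempty, so they belong to $C$. Intersecting $c_l(b_{d+2})$ with subfamilies of the others shatters $x_1,\ldots,x_{d+1}$, which is impossible.

All pairs in $Z$ have the same label, so by the claim a crown has at most $d+1$ of its pairs in $Z$. A random group element maps a crown to a crown, and maps each pair to a uniformly random member of its orbit. Hence $Z$ has density at most $(d+1)/M$ in each orbit that contains a crown of size $M$. Its density $\zeta$ in $X\times B$ is therefore at most $(d+2)/M$.

Choose $U\subseteq X$ and $V\subseteq B$ so that every pair of $Z$ has its instance in $U$ or its concept in $V$, and so that
$$\theta=|U|/|X|+|V|/|B|$$
is as small as possible. By the max-flow min-cut theorem, there is a measure on $Z$ of total mass $\theta$ that gives mass at most $1/|X|$ to each instance and at most $1/|B|$ to each concept. If $\theta>0$, normalize this measure and draw $d+2$ pairs from it independently. Each cross pair lies in $Z$ with probability at most $\zeta/\theta^2$, yet one of them always does. Thus
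$$\theta^2\le(d+2)^2\zeta\le(d+2)^3/M.$$

Put $X_{l+1}=X_l-U$ and $B_{l+1}=B_l-V$. No pair survives $p+1$ rounds, so all of $X$ or all of $B$ has been removed. The $p+1$ values of $\theta$ therefore sum to at least 1. □

COROLLARY 3. Let $B\subseteq\mathrm{DIFF}^{\le p}(C)$, where $C$ is any intersection-closed class of VC dimension $d$ on $\{0,1\}^n$.

1. If $B$ is the class of majorities of $n$ literals, one for each variable, with $n$ odd, then $p+d\ge2^{\Omega(n)}$.
2. If $B$ is the class of read-once DNF formulas, then $p+d\ge2^{\Omega(\sqrt n)}$.
3. If $B$ is the class of decision trees with at most $n$ leaves, then $p+d\ge n^{\Omega(\log n)}$.

*Proof of Part 1.* Identify a concept with the word $w$ that satisfies all its literals. Then $x$ is positive when its Hamming distance from $w$ is less than $n/2$. Under permutations and flips of the coordinates, the orbit of $(x,w)$ is determined by this distance. All but a $2^{-\Omega(n)}$ fraction of the pairs have distance between $0.4n$ and $0.6n$.

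For such a pair, let $J$ be the set of coordinates where $x$ and $w$ agree if the pair is positive, and where they differ if it is negative. Then $|J|>n/2$. By the Gilbert-Varshamov bound, $J$ has $2^{\Omega(n)}$ subsets whose pairwise symmetric differences have size at least $0.1n$. Flipping both $x$ and $w$ on each of these subsets gives a crown within the orbit. Now apply Theorem 3.

*Proof of Part 2.* We may pass to a subclass and a subdomain. Use $r=\lfloor\sqrt{n/2}\rfloor$ blocks of $2r$ variables, and let $b_w$ contain $x$ when $x$ agrees with $w$ on some entire block. Let the group permute the values of each block. The negative pairs form one orbit, and the positive pairs have density at most $r4^{-r}\le2^{-r}$. Given a negative pair $(x,w)$, exchange the contents of $x$ and $w$ on each subset of the blocks. The resulting $2^r$ pairs form a crown.

*Proof of Part 3.* Let $r$ be the largest odd integer with $2^r\le n$, and use $r$ blocks of $2N$ variables, where $N=\lfloor n/(2r)\rfloor$. Restrict to the instances with exactly $N$ ones in each block. A concept is the majority of one variable from each block, so it has a tree with $2^r$ leaves. Let the group permute the variables within each block. The orbit of a pair is then determined by the values $z\in\{0,1\}^r$ of the chosen variables.

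A greedy choice gives at least $N^{r/2}/2^r$ words $w\in\{1,\ldots,N\}^r$, any two of which agree in fewer than $r/2$ places. Each word names a concept. Fix $z$, and define an instance $x^w$ as follows. In block $t$, variable $w_t$ has value $z_t$. The rest of the first $N$ variables have the value opposite to the majority of $z$, and the last $N$ variables are the complements of the first $N$. The pairs $(x^w,w)$ form a crown in the orbit of $z$, and its size is $n^{\Omega(\log n)}$. □

Thus no choice of intersection-closed class represents DNF formulas or decision trees as nested differences of polynomial depth and dimension. By Theorem 1, a single union does.

### 5.2. *Classifying the compositions*

DEFINITION. A function $f:\{0,1\}^q\to\{0,1\}$ is *nested* if both $f^{-1}(0)$ and $f^{-1}(1)$ are closed under coordinatewise AND. It is *universal* if every evaluable class is contained in $f\circ C$ for some easy class $C$.

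The nested functions are the double Horn functions of Eiter, Ibaraki and Makino (1998), who determined their structure. We include the short argument that we need.

THEOREM 4. Every Boolean function $f$ is either nested or universal, and not both. If $f$ is nested and $C$ is easy, then $f\circ C$ can be learned in polynomial time with at most $q\,\mathbf M_{\mathrm{CLOS}}(C)$ mistakes.

*Proof.* Suppose first that $f$ is not nested. Then there are points $\alpha$ and $\beta$ with
$$f(\alpha)=f(\beta)\ne f(\alpha\wedge\beta).$$
Let $B$ be evaluable. Apply Theorem 1 to $B$ if $f(\alpha)=1$, and to the class of its complements if $f(\alpha)=0$. For a given $b\in B$, let $h_0$ and $h_1$ be the two halves so obtained. Define
$$c_i=\begin{cases}X&\text{if }(\alpha_i,\beta_i)=(1,1),\\ h_0&\text{if }(\alpha_i,\beta_i)=(1,0),\\ h_1&\text{if }(\alpha_i,\beta_i)=(0,1),\\ \emptyset&\text{if }(\alpha_i,\beta_i)=(0,0).\end{cases}$$
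The vector $(c_1(x),\ldots,c_q(x))$ equals $\alpha$ on $h_0$, equals $\beta$ on $h_1$, and equals $\alpha\wedge\beta$ elsewhere. Hence $f(c_1,\ldots,c_q)=b$, and $f$ is universal.

Now suppose that $f$ is nested. The claims are trivial if $f$ is constant. Otherwise let $a=f(0,\ldots,0)$. The AND of all the points of $f^{-1}(1-a)$ belongs to that set, so it has a one in some coordinate $i$. Hence $z_i=0$ implies $f(z)=a$. The restriction of $f$ to $z_i=1$ is again nested. By induction, $f$ is computed by a list of at most $q$ rules of the form "if $z_i=0$ then output $a$," followed by a default output.

Substitute concepts of $C$ for the variables. Delete rules from the end of the list as long as their output equals the default. Merge consecutive rules with the same output by intersecting their concepts. The outputs now alternate. The list is a nested difference if the first output is 0, and the complement of one if the first output is 1. Which case occurs depends only on $f$.

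So $f\circ C$, or the class of its complements, is contained in $\mathrm{DIFF}^{\le q}(C)$. The Total Recall algorithm learns the latter class with at most $q\,\mathbf M_{\mathrm{CLOS}}(C)$ mistakes, using polynomially many closure computations (Helmbold et al., 1990, Theorem 5).

Finally, the majorities of Corollary 3 form an evaluable class that is closed under complementation. If a nested $f$ were universal, they would lie in $\mathrm{DIFF}^{\le q}(C)$ for a class $C$ of polynomial VC dimension. This contradicts Part 1 of that corollary. □

## 6. Conclusions and open problems

One bit of extra labeling, the color of each positive instance, makes every evaluable concept learnable under every distribution. Consequently there is no general method for learning the union of two learnable concepts, short of a method for learning everything. This remains true when the concepts can be learned from positive examples alone, with a polynomial mistake bound, and in the presence of classification noise. Among Boolean compositions of intersection-closed concepts, only the nested differences and their complements avoid this obstacle.

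Our easy classes are constructed for the purpose, and the results do not decide any particular geometric case. They do show that an efficient algorithm for two halfspaces cannot be derived from the statistical query learnability of one halfspace alone. It would be interesting to find a familiar easy class whose unions are hard. Integer lattices are a candidate. Two lattices may be defined modulo different primes, and then the reduction to quadratic equations is not available.

The seeds are chosen at random, and we cannot certify that a given seed is good. A deterministic efficient splitter would give an explicit bipartite Ramsey graph with polylogarithmic parameters, together with a decoder. We leave its construction open. We also do not know whether the mistake bound $O(nm)$ in Theorem 1 can be reduced to $O(n+m)$ while the Closure algorithm remains efficient.

## References

Alman, J., Patel, S., and Servedio, R.A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

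Ben-Aroya, A., Doron, D., and Ta-Shma, A. (2020). Near-optimal erasure list-decodable codes. *Proceedings of the 35th Computational Complexity Conference*.

Berlekamp, E.R. (1970). Factoring polynomials over large finite fields. *Mathematics of Computation*, *24*, 713–735.

Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, *23*, 990–1000.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proceedings of the 26th ACM Symposium on Theory of Computing*.

Eiter, T., Ibaraki, T., and Makino, K. (1998). Double Horn functions. *Information and Computation*, *144*, 155–190.

Goldreich, O., Goldwasser, S., and Micali, S. (1986). How to construct random functions. *Journal of the ACM*, *33*, 792–807.

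Guruswami, V. (2003). List decoding from erasures: Bounds and code constructions. *IEEE Transactions on Information Theory*, *49*, 2826–2833.

Guruswami, V. and Wang, C. (2013). Linear-algebraic list decoding for variants of Reed-Solomon codes. *IEEE Transactions on Information Theory*, *59*, 3257–3268.

Håstad, J., Impagliazzo, R., Levin, L.A., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, *28*, 1364–1396.

Helmbold, D., Sloan, R., and Warmuth, M.K. (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning*, *5*, 165–196.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Kearns, M., Li, M., Pitt, L., and Valiant, L. (1987). On the learnability of Boolean formulae. *Proceedings of the 19th ACM Symposium on Theory of Computing*.

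Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*, 285–318.

Littlestone, N. (1989). From on-line to batch learning. *Proceedings of the Second Workshop on Computational Learning Theory*.

Natarajan, B.K. (1987). On learning Boolean functions. *Proceedings of the 19th ACM Symposium on Theory of Computing*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Papakonstantinou, P., Scheder, D., and Song, H. (2014). Overlays and limited memory communication. *Proceedings of the 29th IEEE Conference on Computational Complexity*.

Pitt, L. and Valiant, L.G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, *35*, 965–984.

Pudlák, P. and Rödl, V. (2004). Pseudorandom sets and explicit constructions of Ramsey graphs. *Quaderni di Matematica*, *13*, 327–346.

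Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, *54*, 435–447.

Sudan, M., Trevisan, L., and Vadhan, S. (2001). Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, *62*, 236–266.

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995.

Valiant, L.G. (1984). A theory of the learnable. *Communications of the ACM*, *27*, 1134–1142.
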